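# Efficiency Forces Asymptotic Independence Almost Everywhere in Partial Functional and Other Semiparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In several semiparametric models, including generalized partial functional linear regression, particular estimators of the scalar and functional parts are known to be asymptotically independent. We show that this is a property of the model. Consider a smoothly parametrized model for independent, identically distributed data with nonsingular efficient information $\Omega$. Take any estimator of the scalar part and any estimator of the functional part. Normalize the first error by $\sqrt n$ and the second by any slower rate, which may depend on the true parameter in an arbitrary way. Outside a set that is null for every nondegenerate Gaussian prior, any joint limit $(G,R)$ with $\mathrm{Var}(G)$ finite has mutual information at most $\frac12\log\det\{\Omega\,\mathrm{Var}(G)\}$. Efficiency therefore forces independence. If the rate does not depend on the parameter, the exceptional set lies in countably many Lipschitz hypersurfaces, and the same is true of the points where a limit law is superefficient. For a real functional and a parameter-free rate, the almost-everywhere result survives the subtraction of a standardized bias of order $\log n$, but not one of order $(\log n)^{1+\epsilon}$.

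**Keywords and phrases:** Asymptotic independence, functional data, Hellinger distance, joint asymptotics, semiparametric efficiency, superefficiency.

## 1. Introduction

A regression on a curve and a few scalar covariates has two unknown parts. The scalar coefficients can usually be estimated at the rate $\sqrt n$, whereas most features of the slope function cannot. Any simultaneous statement about the two parts requires the joint law of two errors of different sizes.

Cheng and Shang (2015) found that, in partially linear models, the penalized estimators of the two parts are asymptotically independent. Li and Zhu (2020) obtained the same conclusion for generalized partial functional linear regression. They assume that a weighted conditional mean of the scalar covariates is linear in the curve, and that its coefficients decay at a prescribed rate. Related results are available for massive heterogeneous data (Zhao, Cheng and Liu (2016)), quantile regression (Chao, Volgushev and Cheng (2017)) and the functional Cox model (Hao et al. (2021)). Radchenko (2008) studies M-estimators whose components converge at different rates.

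Each of these results rests on an expansion of a specific estimator or class of estimators. They do not tell us whether the independence is due to the estimator, to the technical conditions, or to the model. In particular, they say little about adaptive procedures, whose rates depend on the unknown function in ways that are hard to describe.

This paper answers the question for all estimators that have a joint limit law. Let $G$ be the limit of $\sqrt n(\hat\gamma_n-\gamma)$. Let $R$ be the limit of the functional error, multiplied by any rate $1\le r_n(\theta)=o(\sqrt n)$. We assume that the model is continuously differentiable in quadratic mean and has nonsingular efficient information $\Omega(\theta)$. We prove that, outside a negligible set of parameters $\theta$,

$$\mathrm{MI}(G;R)\le\tfrac12\log\det\{\Omega(\theta)\mathrm{Var}(G)\} \tag{1.1}$$

whenever the joint limit exists and $\mathrm{Var}(G)$ is finite. Here MI denotes mutual information. Dependence between the two parts must thus be paid for by inefficiency of the scalar estimator. The result needs no Bahadur representation, regularity of the estimators, normality of $R$, eigenvalue condition, or linear relation between the covariates.

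We also determine how far the result extends.

- If the rate does not depend on $\theta$, the exceptional set lies in countably many Lipschitz hypersurfaces. Such exceptions do occur, and parameter-dependent rates allow larger ones.
- For a real functional and a parameter-free rate, one may subtract an arbitrary standardized bias of nondecreasing order $M_n$ if $\sum_n1/(nM_n)=\infty$. If the series converges, the result can fail almost everywhere.
- For studentized errors with standard errors of larger order than $n^{-1/2}$, the two marginal limits imply the joint limit outside a negligible set, provided that the scalar limit is efficient.
- For a linear functional of the slope estimated at the rate $\sqrt n$, the dependence on an efficient scalar estimator is again fixed by the model, off countably many hypersurfaces. It is generally not zero.

The closest classical results are the theorem of Basu (1955), the convolution theorem of Hájek (1970), and the almost-everywhere arguments of Le Cam (1953) and Bahadur (1964); see van der Vaart (1998, Chapter 8). They yield independence for regular estimators. In finite dimensions they also yield it at almost every parameter when the rate is parameter-free, and we do not claim these cases as new.

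The classical almost-everywhere argument works along a subsequence of sample sizes. It cannot prove (1.1) for parameter-dependent rates, because the statement is false along subsequences (Theorem 6(b)). Our proof uses all sample sizes together. We show that a violation of (1.1) forces the logarithm of the rate to drift by a fixed amount at each step of length about $n^{-1/2}$ between similar exceptional points. This logarithm has a range of order $\log n$, so the exceptional set must have a gap after every $O(\log n)$ steps. The divergence of $\sum_n1/(n\log n)$ then shows that the set is null.

The idea of choosing the sample size to match the distance between two exceptional points appears in Vovk (2009), who showed that sets of superefficiency are countable in one-parameter models. The classes of small sets that we use come from the differentiability theory of Aronszajn (1976) and Zajíček (1979).

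Section 2 describes the model and the negligible sets. Section 3 states the main results. Section 4 treats simultaneous inference, Section 5 shows that the results are sharp, and Section 6 discusses their limits. The proofs are in the Supplementary Material that follows.

## 2. Model and Negligible Sets

Let $U=(X,Z)$, where $X$ is a random element of $L^2[0,1]$ and $Z\in\mathbb R^p$. In generalized partial functional linear regression, the response has conditional density

$$f\{y;\eta_\theta(U)\},\qquad \eta_\theta(U)=Z^\top\gamma+\int_0^1X(t)\beta(t)\,dt, \tag{2.1}$$

where $\theta=(\gamma,\beta)\in\mathbb R^p\times H^m[0,1]$ and $H^m$ is a Sobolev space. The law of $U$ is fixed, but the estimators need not know it. We observe $n$ independent copies of $(U,Y)$.

Only two properties of (2.1) are needed, and we state them for a general model.

**Assumption 1.** *The parameter $\theta=(\gamma,\beta)$ ranges over an open subset $\Theta$ of a separable Banach space $\mathcal H=\mathbb R^p\times\mathcal S$. The observations are independent with law $P_\theta$ and density $p_\theta$. The map $\theta\mapsto p_\theta^{1/2}$ is continuously Fréchet differentiable into $L^2$.*

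For $v=(h,b)\in\mathcal H$, let $\|v\|_\theta$ be twice the $L^2$ norm of this derivative in the direction $v$. Thus $\|v\|_\theta^2$ is the Fisher information along $v$. The efficient information for $\gamma$ is given by

$$h^\top\Omega(\theta)h=\inf_{b\in\mathcal S}\|(h,b)\|_\theta^2. \tag{2.2}$$

The infimum need not be attained.

**Assumption 2.** *The matrix $\Omega(\theta)$ is positive definite for every $\theta\in\Theta$.*

In model (2.1), suppose that $a\mapsto f(\cdot;a)^{1/2}$ is continuously differentiable into $L^2$, with Fisher information $I(a)$. Suppose also that each $\theta$ has a neighborhood on which $\sup_{\theta'}I\{\eta_{\theta'}(U)\}(|Z|^2+\|X\|_{L^2}^2)$ is integrable. Dominated convergence then gives Assumption 1, with

$$\|v\|_\theta^2=E\big[I\{\eta_\theta(U)\}\,\eta_v(U)^2\big].$$

For Gaussian, logistic and probit regression, it is enough that $E(|Z|^2+\|X\|_{L^2}^2)<\infty$.

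Let $\Pi_\theta$ be the projection, in the $L^2$ space with weight $I\{\eta_\theta(U)\}$, onto the closure of $\{\int Xb:b\in H^m\}$. Then

$$\Omega(\theta)=E\big[I\{\eta_\theta(U)\}(Z-\Pi_\theta Z)(Z-\Pi_\theta Z)^\top\big].$$

Under the linearity restriction of Li and Zhu (2020), this is their matrix $\Omega_1$.

An infinite-dimensional space has no Lebesgue measure, so we use the following substitute for null sets.

**Definition 1.** A Borel set in $\mathcal H$ is *thin* if there is a nonempty open set $V\subset\mathcal H\setminus\{0\}$ such that the set meets every line parallel to a vector of $V$ in a Lebesgue null set. A set is *negligible* if countably many thin sets cover it.

A *Lipschitz hypersurface* is a set $\{x+g(x)v:x\in\ker\lambda\}$, where $\lambda$ is a continuous linear functional with $\lambda(v)=1$ and $g$ is a real Lipschitz function.

A Lipschitz hypersurface meets every line with direction close to $v$ at most once, so it is thin. In finite dimensions, negligible sets are Lebesgue null.

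In general, negligible sets are null for every Gaussian measure that is nondegenerate, meaning that it has full support. Indeed, the Cameron–Martin space of such a measure is dense, so it contains some $w\in V$. The measure is then the law of $\zeta w+W$, with $\zeta$ a nondegenerate normal variable independent of $W$, and Fubini's theorem applies. This includes priors that live on very smooth functions. Our results therefore remain informative when a limit theorem holds only on a dense subspace of smooth slopes carrying such a prior.

## 3. Theoretical Results

For $l=1,\ldots,q$, let $\psi_l$ be a locally Lipschitz map from $\Theta$ into a separable Banach space. Examples in model (2.1) are $\int x_0\beta$, the linear predictor at a new covariate value, and the whole function $\beta$. Let $\hat\gamma_n$ and $\hat\psi_{nl}$ be arbitrary estimators, possibly randomized. Define $G_n(\theta)=\sqrt n(\hat\gamma_n-\gamma)$ and $R_n(\theta)=(R_{n1}(\theta),\ldots,R_{nq}(\theta))$, where

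$$R_{nl}(\theta)=r_{nl}(\theta)\{\hat\psi_{nl}-\psi_l(\theta)\},\qquad 1\le r_{nl}(\theta)=o(\sqrt n). \tag{3.1}$$

The rates are nonrandom. The condition on them is pointwise in $\theta$, and they need not be continuous or even measurable in $\theta$.

Let $\Theta_c$ be the set of $\theta$ at which $(G_n(\theta),R_n(\theta))$ converges in law under $P_\theta^n$, and denote the limit by $(G,R)$. We write $\mathcal L$ for the law of a random element and $d(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_{L^2}$ for the Hellinger distance.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For any estimators and any rates satisfying (3.1), there is a negligible set $\mathcal N$ such that, at every $\theta\in\Theta_c\setminus\mathcal N$,*

$$2\,d\{\mathcal L(G+h,R),\,\mathcal L(G,R)\}\le\{h^\top\Omega(\theta)h\}^{1/2}\quad\text{for all }h\in\mathbb R^p. \tag{3.2}$$

*If also $E|G|^2<\infty$, then $\mathrm{Var}(G)-\Omega(\theta)^{-1}$ is positive semidefinite and (1.1) holds. In particular, $G$ and $R$ are independent if $\mathrm{Var}(G)=\Omega(\theta)^{-1}$.*

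Inequality (3.2) says that the information bound for $\gamma$ remains valid after the normalized error of the functional estimator has been revealed.

The exceptional set is much smaller when the rates do not change over distances of order $n^{-1/2}$. Call the rates *stable* if $r_{n_kl}(\theta_k)/r_{n_kl}(\theta_k')\to1$ for each $l$ whenever $n_k\to\infty$, the points $\theta_k,\theta_k'\in\Theta_c$ converge in $\Theta$, and $\sqrt{n_k}\|\theta_k-\theta_k'\|$ is bounded. Rates that do not depend on $\theta$ are stable.

**Theorem 2.** *If, in addition to the conditions of Theorem 1, the rates are stable, then $\mathcal N$ can be taken to be a countable union of Lipschitz hypersurfaces.*

Taking $\hat\psi_{n1}=\psi_1=0$ gives a result about the scalar estimator alone.

**Corollary 1.** *Under Assumptions 1 and 2, consider the points $\theta$ at which $\sqrt n(\hat\gamma_n-\gamma)$ has a limit $G$ with $\mathrm{Var}(u^\top G)<u^\top\Omega(\theta)^{-1}u$ for some $u$. These points lie in countably many Lipschitz hypersurfaces.*

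For limit laws, this replaces "measure zero" in Le Cam's theorem on superefficiency by "codimension one", and it allows an infinite-dimensional nuisance parameter. When $\mathcal H=\mathbb R$, it gives countability, as in Vovk (2009).

Nonparametric limit theorems often center the estimator at a biased version of its target. The next theorem shows how much bias is allowed.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $\psi$ be real and locally Lipschitz, and let $0<r_n=o(\sqrt n)$ be free of $\theta$. Replace (3.1) by*

$$R_n(\theta)=r_n\{\hat\psi_n-\psi(\theta)\}-\tau_n(\theta), \tag{3.3}$$

*where the numbers $\tau_n(\theta)$ are $O(M_n)$ for each $\theta$, with $M_n\ge1$. If $\sum_n1/(nM_n)=\infty$, then the conclusions of Theorem 1 hold.*

It remains to consider functionals that are estimated at the rate $\sqrt n$. In model (2.1), let $\psi(\theta)=\int x_0\beta$ with $x_0\in L^2[0,1]$, and put

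$$s(\theta)=\sup\Big\{\int x_0b:\ \|(0,b)\|_\theta\le1\Big\}.$$

If $s(\theta)<\infty$, the map $\int Xb\mapsto\int x_0b$ extends continuously to the range of $\Pi_\theta$. Let $c(\theta)\in\mathbb R^p$ be the vector of its values at the coordinates of $\Pi_\theta Z$.

**Theorem 4.** *Consider model (2.1) under the conditions of Section 2. The following holds for all $\theta$ outside countably many Lipschitz hypersurfaces.*

*If $\sqrt n(\hat\gamma_n-\gamma,\ \hat\psi_n-\psi(\theta))$ converges in law to $(G,R)$, then $s(\theta)<\infty$ and the pair $(G,\,R+c(\theta)^\top G)$ satisfies (3.2). If also $\mathrm{Var}(G)=\Omega(\theta)^{-1}$, then $G$ is independent of $R+c(\theta)^\top G$, and $G$ is independent of $R$ if and only if $c(\theta)=0$.*

For regular estimators, the necessity of $s(\theta)<\infty$ goes back to van der Vaart (1991). The quantity $s(\theta)$ is the limit of the normalizer $\sigma_{x_0}$ in Theorem 3 of Li and Zhu (2020) as the penalty vanishes. Apart from exceptional parameters, a block-diagonal limit therefore requires that $\sigma_{x_0}\to\infty$ or $c(\theta)=0$, and their theorem should be read with this proviso.

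## 4. Simultaneous Inference

In practice, one often has separate limit theorems for the two parts but no joint limit theorem. The normalization is also usually estimated from the data.

For each $\theta\in\Theta$, let $R_n(\theta)$ now be any statistic with values in a Polish space with metric $\varrho$. Consider the condition

$$\varrho\{R_n(\theta+n^{-1/2}v_n),\,R_n(\theta)\}\to0\ \text{ in }P_\theta^n\text{-probability, for every convergent sequence }v_n\in\mathcal H. \tag{4.1}$$

It holds for a studentized error $\{\hat\psi_n-\psi(\theta)\}/\hat s_n$, with $\psi$ locally Lipschitz, whenever $\sqrt n\hat s_n\to\infty$ in probability. It does not matter how the tuning parameters are selected. For $m>1/2$, it also holds for the statistic $\hat a_n(\|\hat\beta_n-\beta\|_\infty/\hat s_n-\hat b_n)$ of a confidence band whenever $\hat a_n/(\sqrt n\hat s_n)\to0$ in probability.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold. Let $\Theta_0$ be the set of $\theta$ at which (4.1) holds, $G_n(\theta)$ converges in law to $N(0,\Omega(\theta)^{-1})$, and $R_n(\theta)$ converges in law. For all $\theta\in\Theta_0$ outside a negligible set, $(G_n(\theta),R_n(\theta))$ converges in law, along the full sequence, to the product of the two marginal limits.*

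The continuous mapping theorem gives the following consequence.

**Corollary 2.** *In Theorem 5, suppose that $R_n(\theta)$ is real with a known continuous limit distribution function $F_R$, and that $\Omega(\theta)$ is estimated consistently. Let $p_1(\theta)$ be the Wald p-value for $\gamma$, and let $p_2(\theta)=1-F_R\{R_n(\theta)\}$. For all $\theta\in\Theta_0$ outside a negligible set:*

*(a) the region $\{\theta:p_1(\theta)>\alpha_1,\ p_2(\theta)>\alpha_2\}$ has limiting coverage $(1-\alpha_1)(1-\alpha_2)$;*

*(b) the simultaneous test statistic $-2\log\{p_1(\theta)p_2(\theta)\}$ converges in law to $\chi^2_4$ under $P_\theta^n$.*

## 5. Sharpness

We construct counterexamples by modifying well-behaved estimators. Let $\psi$ be real. Call $(\hat\gamma_n,\hat\psi_n)$ a *reference pair* if there is a parameter-free rate with $n^\kappa\le r_n=o(\sqrt n)$, for some $\kappa>0$, such that at every $\theta$

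$$\big(G_n(\theta),\ r_n\{\hat\psi_n-\psi(\theta)\}\big)\xrightarrow{d}(G,\xi),$$

where $G\sim N(0,\Omega(\theta)^{-1})$ and $\xi$ is normal and independent of $G$. Section S6 gives such a pair in model (2.1). We write $\gamma_1$ and $G_1$ for first coordinates.

**Theorem 6.** *Suppose that a reference pair exists. In (a)–(c), the estimator $\hat\gamma_n$ is left unchanged.*

*(a) For every countable $C\subset\mathbb R$, there is an estimator of $\psi$ with rate $r_n$ whose joint limit with $G_n(\theta)$ exists at every $\theta$ and is dependent exactly when $\gamma_1\in C$.*

*(b) There are an estimator of $\psi$ and rates satisfying (3.1) for which the joint limit is $(G,e^{-G_1})$ whenever $\gamma_1$ lies in a certain set of Hausdorff dimension one. These parameters cannot be covered by countably many Lipschitz hypersurfaces. Along the subsequence $n=2^{k^3}$, the same limit holds for Lebesgue almost every $\gamma_1$.*

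*(c) Let $M_n\ge1$ be nondecreasing with $\sum_n1/(nM_n)<\infty$. There are an estimator of $\psi$ and centerings $0\le\tau_n(\theta)\le M_n$ in (3.3) for which the joint limit is $(G,\xi+G_1)$ for Lebesgue almost every $\gamma_1$.*

*(d) For every $w\in\mathbb R^p$, there are randomized estimators whose scalar limit has variance $\Omega(\theta)^{-1}+ww^\top$ and for which (1.1) is an equality at every $\theta$.*

Part (a) shows that the hypersurfaces in Theorem 2 are needed. Part (b) shows that Theorem 2 fails without stability, and that Theorem 1 fails along subsequences. Part (c) shows that the series condition of Theorem 3 is exact for nondecreasing $M_n$.

## 6. Discussion

Away from a negligible set, the independence found for penalized estimators needs only an efficient scalar limit and a slower functional rate. Conditions such as linear association and coefficient decay may be useful in proving that a given estimator has a limit. Once that is known, they play no further role.

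The results have three limitations. First, they do not supply marginal limit theorems. Second, the exceptional set depends on the estimators, and it may contain a prescribed null value such as $\theta=0$, as Theorem 6(a) shows. At such a point, one must check that the marginal limits persist under $n^{-1/2}$-perturbations, after which Step 2 of Section S5 applies. Third, we allow arbitrary rates with exact centering, and arbitrary centerings of limited size with a parameter-free rate. We have not treated the case in which both are arbitrary.

## Supplementary Material

### S1. Preliminary lemmas

We use the following standard properties of the Hellinger distance (Liese and Vajda (1987)).

- It is a metric, and it does not increase under Markov kernels.
- It satisfies $|P(A)-Q(A)|\le d(P,Q)$ and $d(P^n,Q^n)\le\sqrt n\,d(P,Q)$.
- On a Polish space, it is jointly lower semicontinuous under weak convergence.

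Suppose that $n_k\to\infty$, that $\theta_k,\theta_k'\to\theta^*\in\Theta$, and that $\sqrt{n_k}(\theta_k'-\theta_k)\to v$. Assumption 1 then gives

$$\limsup_k\ 2\,d\big(P_{\theta_k}^{n_k},P_{\theta_k'}^{n_k}\big)\le\|v\|_{\theta^*}. \tag{S1}$$

**Lemma S1.** *If $(G,R)$ satisfies (3.2), then $\mathrm{Var}(u^\top G)\ge u^\top\Omega^{-1}u$ whenever this variance is finite. If $E|G|^2<\infty$, then (1.1) holds.*

*Proof.* Replacing $G$ by $\Omega^{1/2}G$, we may assume that $\Omega=I_p$. Suppose first that $E|G|^2<\infty$. Let $G_\sigma=G+\sigma N$, where $N$ is an independent standard normal vector. Convolution commutes with translation, so $(G_\sigma,R)$ also satisfies (3.2). The conditional density $k(g\mid R)$ of $G_\sigma$ is smooth and positive, and

$$4E\int\big\{k(g-h\mid R)^{1/2}-k(g\mid R)^{1/2}\big\}^2dg\le|h|^2 .$$

Let $h\to0$ along each coordinate axis and apply Fatou's lemma. This gives $EJ(R)\le p$, where $J(R)=\int|\nabla k(g\mid R)|^2/k(g\mid R)\,dg$.

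Stam's inequality states that a smooth density on $\mathbb R^p$ with finite variance and Fisher information $J$ has differential entropy at least $(p/2)\log(2\pi ep/J)$ (Stam (1959); Dembo, Cover and Thomas (1991)). By Jensen's inequality, the conditional entropy of $G_\sigma$ given $R$ is therefore at least $(p/2)\log(2\pi e)$. The entropy of $G_\sigma$ is at most that of the normal law with the same variance. Hence

$$\mathrm{MI}(G_\sigma;R)\le\tfrac12\log\det\{\mathrm{Var}(G)+\sigma^2I_p\}.$$

Relative entropy is jointly lower semicontinuous under weak convergence, so letting $\sigma\to0$ proves (1.1).

For a unit vector $u$, the pair $(u^\top G,R)$ satisfies (3.2) in dimension one with information $1$. The bound just proved gives $0\le\frac12\log\mathrm{Var}(u^\top G)$, which is the first claim. ∎

Given $v\in\mathcal H\setminus\{0\}$ and $\epsilon>0$, call $(\theta,\theta')$ an *$n$-step* if $\|\sqrt n(\theta'-\theta)-v\|<\epsilon$. An *$n$-chain of length $L$* is a sequence $\theta_0,\ldots,\theta_L$ in which consecutive points form $n$-steps.

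**Lemma S2.** *Let $K\subset\mathcal H$, and let $C$ and $N$ be constants.*

*(a) Let $M_n\ge1$ and $\sum_n1/(nM_n)=\infty$. If, for every $n\ge N$, all $n$-chains in $K$ have length at most $CM_n$, then the closure $\bar K$ is thin.*

*(b) If $K$ contains no $n$-step for any $n\ge N$, then countably many Lipschitz hypersurfaces cover $K$.*

*Proof.* (a) Being an $n$-chain is an open condition, so $\bar K$ satisfies the same hypothesis. Fix $w\ne0$ with $\|w-v\|<\epsilon/2$, and choose $\rho\in(0,1)$ with $\rho\|w\|<\epsilon/2$. It suffices to show that, for any $\theta$, the compact set

$$T=\{t\in[0,1]:\theta+tw\in\bar K\}$$

has Lebesgue measure $|T|=0$. Two points of $T$ whose difference lies in $[n^{-1/2},(1+\rho)n^{-1/2}]$ give an $n$-step.

Call the bounded components of $\mathbb R\setminus T$ gaps, and let $g_n$ be the number of gaps longer than $\rho n^{-1/2}$. Removing these gaps from the convex hull of $T$ leaves $g_n+1$ closed intervals with endpoints in $T$.

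In one such interval, start at the left endpoint. From a point $t$, move to the smallest point of $T$ that is at least $t+n^{-1/2}$, and continue as long as $t+n^{-1/2}$ lies in the interval. Every move is an $n$-step. For $n\ge N$, the interval therefore has length at most $(2C+1)M_nn^{-1/2}$. It follows that

$$\frac{|T|}{nM_n}\le(2C+1)(g_n+1)\,n^{-3/2},\qquad n\ge N. \tag{S2}$$

A gap of length $x$ is counted in $g_n$ only if $n>\rho^2/x^2$, and $\sum_{n>y}n^{-3/2}\le3y^{-1/2}$ for every $y>0$. The gaps have total length at most one, so $\sum_ng_nn^{-3/2}\le3/\rho$. The right side of (S2) is thus summable, which forces $|T|=0$.

(b) There is $t_0>0$ with the following property. If $0<t<t_0$ and $\|w-v\|<\epsilon/2$, then $n=\lceil t^{-2}\rceil$ satisfies $n\ge N$ and $\|\sqrt n\,tw-v\|<\epsilon$. Hence no two points of $K$ differ by such a vector $tw$.

Choose a continuous linear functional $\lambda$ with $\lambda(v)=1$, and put $\pi x=x-\lambda(x)v$. Split $K$ into countably many pieces of diameter less than $t_0/\|\lambda\|$. Let $\theta,\theta'$ lie in one piece, with $t=\lambda(\theta'-\theta)>0$. Then $w=(\theta'-\theta)/t$ must satisfy $\|w-v\|\ge\epsilon/2$. Since $w-v=\pi(\theta'-\theta)/t$, we obtain

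$$|\lambda(\theta')-\lambda(\theta)|\le(2/\epsilon)\|\pi\theta'-\pi\theta\| .$$

On each piece, $\lambda(\theta)$ is therefore a Lipschitz function of $\pi\theta$. A real Lipschitz function extends to all of $\ker\lambda$, and the graph of the extension contains the piece. ∎

### S2. A violation forces the normalization to drift

We treat Theorems 1 and 3 together, with the following notation.

- For Theorem 1, put $a_n(\theta)=(\log r_{nl}(\theta))_{l\le q}$, $\Phi_ax=(e^{a_l}x_l)_{l\le q}$ and $M_n=1+\log n$.
- For Theorem 3, put $q=1$, $r_{n1}(\theta)=r_n$, $a_n(\theta)=-\tau_n(\theta)$ and $\Phi_ax=x+a$.

In both cases, $|a_n(\theta)|=O(M_n)$ for each $\theta$, and $\sum_n1/(nM_n)=\infty$. We also have the identities

$$\begin{aligned}G_n(\theta)&=G_n(\theta')+\sqrt n(\gamma'-\gamma),\\ R_n(\theta)&=\Phi_{a_n(\theta)-a_n(\theta')}R_n(\theta')+\big(r_{nl}(\theta)\{\psi_l(\theta')-\psi_l(\theta)\}\big)_{l\le q}.\end{aligned} \tag{S3}$$

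Let $\mu_{n,\theta}$ be the law of $(G_n(\theta),R_n(\theta))$ under $P_\theta^n$. Call a pair $(\theta^*,\mu)$ *bad* if the law $\mu$ violates (3.2) with $\Omega(\theta^*)$. Say that $(n,\theta)$ is *$\epsilon$-close* to $(\theta^*,\mu)$ if

$$\theta\in\Theta_c,\qquad n>1/\epsilon,\qquad\|\theta-\theta^*\|<\epsilon,\qquad\max_lr_{nl}(\theta)<\epsilon\sqrt n,$$

and the Prokhorov distance between $\mu_{n,\theta}$ and $\mu$ is less than $\epsilon$.

**Lemma S3.** *For every bad pair $(\theta^*,\mu)$, there are $v\ne0$, $u\in\mathbb R^q$ and $\epsilon>0$ such that*

$$u^\top\{a_n(\theta)-a_n(\theta')\}\ge1 \tag{S4}$$

*whenever $(n,\theta)$ and $(n,\theta')$ are $\epsilon$-close to $(\theta^*,\mu)$ and $\|\sqrt n(\theta'-\theta)-v\|<\epsilon$.*

*Proof.* Let $(G,R)$ have law $\mu$. In the setting of Theorem 1, discard each coordinate with $R_l=0$ almost surely, and set $u_l=0$ there. This does not affect the violation of (3.2). We continue to write $q$ for the number of remaining coordinates, which may be zero. Define

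$$D(h,a)=2\,d\{\mathcal L(G+h,\Phi_aR),\ \mathcal L(G,R)\}.$$

The function $D$ is lower semicontinuous. The maps $(g,x)\mapsto(g+h,\Phi_ax)$ form a group of homeomorphisms indexed additively by $(h,a)$. By the triangle inequality, $D$ is therefore subadditive.

*Step 1: choice of $v$.* By badness and (2.2), there is $v_0=(h,b)$ with $D(h,0)>\|v_0\|_{\theta^*}$. Necessarily $h\neq0$. By lower semicontinuity, there is $\delta>0$ such that

$$D(h,a)>\|v_0\|_{\theta^*}\quad\text{whenever }|a|_\infty\le(q+1)\delta. \tag{S5}$$

Put $z_l(x)=\log\|x_l\|$ in the setting of Theorem 1, and $z_1(x)=x$ in that of Theorem 3. Then $z_l(\Phi_ax)=z_l(x)+a_l$, and $z_l(R)$ is finite with positive probability. Choose $y_l$ so that $y_l$ and $y_l-\delta$ are continuity points of the law of $z_l(R)$ and

$$c_l=P\{y_l-\delta<z_l(R)\le y_l\}>0.$$

Take a positive integer $j$ with $\|v_0\|_{\theta^*}/j<2c_l$ for all $l$. Put $v=v_0/j$ and

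$$A=\{a\in[-\delta,\delta]^q:\ D(h/j,a)\le\|v\|_{\theta^*}\}.$$

This set is compact.

*Step 2: choice of $u$.* We claim that $0$ is not in the convex hull of $A$. Otherwise, Carathéodory's theorem gives $0=\sum_{i=0}^qw_ia^i$, with $a^i\in A$ and convex weights $w_i$. Choose nonnegative integers $j_i$ with sum $j$ and $|j_i-jw_i|\le1$. Then

$$a=\sum_ij_ia^i=\sum_i(j_i-jw_i)a^i$$

satisfies $|a|_\infty\le(q+1)\delta$. Subadditivity gives $D(h,a)\le j\|v\|_{\theta^*}=\|v_0\|_{\theta^*}$, which contradicts (S5).

By separation, there is $u$ with $u^\top a\ge2$ for all $a\in A$. If $A$ is empty, any $u$ will do.

*Step 3: choice of $\epsilon$.* Suppose that the conclusion fails for every $\epsilon=1/k$. We obtain $n_k,\theta_k,\theta_k'$ for which $\alpha_k=a_{n_k}(\theta_k)-a_{n_k}(\theta_k')$ satisfies $u^\top\alpha_k<1$. Pass to a subsequence along which $\alpha_k\to\alpha\in[-\infty,\infty]^q$.

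The last term of (S3) tends to zero, also with $\theta_k$ and $\theta_k'$ interchanged. This is because $\psi_l$ is Lipschitz near $\theta^*$, the rates are less than $\sqrt{n_k}/k$, and $\sqrt{n_k}\|\theta_k'-\theta_k\|$ is bounded.

Suppose that the $l$th coordinate of $\alpha$ exceeds $\delta$. By (S3), for large $k$,

$$z_l\{R_{n_k}(\theta_k')\}>y_l-\delta\quad\text{implies}\quad z_l\{R_{n_k}(\theta_k)\}>y_l .$$

Under $\theta_k$, the probability of the second event tends to $P\{z_l(R)>y_l\}$. Under $\theta_k'$, its lower limit is at least $P\{z_l(R)>y_l\}+c_l$. Then (S1) gives $2c_l\le\|v\|_{\theta^*}$, contrary to the choice of $j$. Interchanging $\theta_k$ and $\theta_k'$ excludes a coordinate below $-\delta$. Hence $\alpha\in[-\delta,\delta]^q$.

Now consider the single statistic $(G_{n_k}(\theta_k),R_{n_k}(\theta_k))$. It converges in law to $(G,R)$ under $\theta_k$. By (S3), it converges in law to $(G+h/j,\Phi_\alpha R)$ under $\theta_k'$. Lower semicontinuity of $d$ and (S1) give $D(h/j,\alpha)\le\|v\|_{\theta^*}$. Thus $\alpha\in A$ and $u^\top\alpha\ge2$, which contradicts $u^\top\alpha_k<1$. ∎

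### S3. Proofs of Theorems 1–3 and Corollary 1

*Proof of Theorems 1 and 3.* The pairs $(\theta,\mu)$ form a separable metric space under the maximum of the norm distance and the Prokhorov distance. Around each bad pair, take the open ball whose radius $\epsilon$ is given by Lemma S3. Countably many of these balls cover all bad pairs.

For each selected ball, with center $(\theta^*,\mu)$, and each integer $N$, define

$$K=\{\theta:\ (n,\theta)\text{ is }\epsilon\text{-close to }(\theta^*,\mu)\text{ and }|a_n(\theta)|\le NM_n\text{ for all }n\ge N\}.$$

Suppose that $\theta\in\Theta_c$ and that its limit law $\mu_\theta$ violates (3.2). Then $(\theta,\mu_\theta)$ lies in a selected ball. Since $\mu_{n,\theta}\to\mu_\theta$ and the ball is open, $\theta$ belongs to one of the countably many sets $K$.

For $n\ge N$, sum (S4) along an $n$-chain $\theta_0,\ldots,\theta_L$ in $K$. This gives

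$$L\le u^\top\{a_n(\theta_0)-a_n(\theta_L)\}\le2N|u|M_n .$$

By Lemma S2(a), $\bar K$ is thin. Hence (3.2) holds outside a negligible set. Lemma S1 gives the remaining claims, because zero mutual information is equivalent to independence. ∎

*Proof of Theorem 2.* Fix a bad pair, with $v$ and $u$ from Lemma S3. Suppose that, for every large $k$, some $n_k,\theta_k,\theta_k'$ meet the conditions of that lemma with $\epsilon=1/k$. Stability gives $a_{n_k}(\theta_k)-a_{n_k}(\theta_k')\to0$, which contradicts (S4).

We may therefore decrease $\epsilon$ so that no triple meets these conditions. Repeat the covering argument with the smaller radii. Each resulting set $K$ contains no $n$-step for $n\ge N$, and Lemma S2(b) applies. ∎

Corollary 1 follows from Theorem 2 and the first part of Lemma S1.

### S4. Proof of Theorem 4

For $v=(h,b)$, put $\Lambda v=(h,\int x_0b)$. Let $\mu_{n,\theta}$ now be the law of $\sqrt n\{(\hat\gamma_n,\hat\psi_n)-\Lambda\theta\}$. Call $(\theta^*,\mu)$ bad if, for some $v$, it violates

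$$2\,d\{\mu(\cdot-\Lambda v),\ \mu\}\le\|v\|_{\theta^*}. \tag{S6}$$

Such a $v$ is nonzero. Define $\epsilon$-closeness as before, omitting the condition on the rates.

Suppose that, for every $k$, there are $(n_k,\theta_k)$ and $(n_k,\theta_k')$ that are $1/k$-close to a bad pair and satisfy $\|\sqrt{n_k}(\theta_k'-\theta_k)-v\|<1/k$. The statistic centered at $\Lambda\theta_k$ has the limit law $\mu$ under $\theta_k$, and the limit law $\mu(\cdot-\Lambda v)$ under $\theta_k'$. Then (S1) and lower semicontinuity give (S6), a contradiction. The covering argument of Section S3 and Lemma S2(b) now show that, outside countably many Lipschitz hypersurfaces, every limit law satisfies (S6) for all $v$.

Fix such a $\theta$. If $s(\theta)=\infty$, there are $b_k$ with $\int x_0b_k=1$ and $\|(0,b_k)\|_\theta\to0$. By (S6), $R+1$ then has the same law as $R$, which is impossible. Hence $s(\theta)<\infty$.

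Given $h$, choose $b_k$ such that $\int Xb_k\to-h^\top\Pi_\theta Z$ in the weighted $L^2$ space. Then $\|(h,b_k)\|_\theta^2\to h^\top\Omega h$ and $\int x_0b_k\to-c^\top h$. Passing to the limit in (S6) gives

$$2\,d\{\mathcal L(G+h,R-c^\top h),\ \mathcal L(G,R)\}\le(h^\top\Omega h)^{1/2}.$$

Applying the map $(g,x)\mapsto(g,x+c^\top g)$ shows that $(G,R')$ satisfies (3.2), where $R'=R+c^\top G$.

If $\mathrm{Var}(G)=\Omega^{-1}$, Lemma S1 shows that $G$ and $R'$ are independent. In particular, $G$ and $R$ are independent if $c=0$.

Conversely, suppose that $G$ is also independent of $R$. The characteristic functions then satisfy $\varphi_{R'}=\varphi_R\,\varphi_{c^\top G}$ and $\varphi_R=\varphi_{R'}\,\overline{\varphi_{c^\top G}}$. Hence $|\varphi_{c^\top G}|=1$ near zero, so $c^\top G$ is degenerate. This gives $c^\top\Omega^{-1}c=0$, and therefore $c=0$. ∎

### S5. Proof of Theorem 5

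*Step 1: the marginal limits persist under local alternatives.* Let $T_n(\theta)$ denote either $G_n(\theta)$ or $R_n(\theta)$. Let $f$ range over a countable convergence-determining family of bounded Lipschitz functions, and put $F_n(\theta)=E_\theta f\{T_n(\theta)\}$. For $\theta\in\Theta_0$ and $v_n\to v$,

$$F_n(\theta+n^{-1/2}v_n)-F_n(\theta+n^{-1/2}v)\to0. \tag{S7}$$

Indeed, the total variation distance between the two sampling laws tends to zero by (S1). Both laws are contiguous to $P_\theta^n$ by Assumption 1. The two statistics differ by $o_P(1)$, by (4.1) in the case of $R_n$ and deterministically in the case of $G_n$.

For rationals $x$ and $\epsilon>0$ and an integer $N$, let

$$K=\{\theta\in\Theta_0:\ |F_n(\theta)-x|\le\epsilon\text{ for all }n\ge N\}.$$

For a ball $B$ in a countable base of open balls of $\mathcal H$, let $K_B$ be the set of $\theta\in\bar K$ for which $\theta+n^{-1/2}B$ misses $\bar K$ for infinitely many $n$. This set is Borel, because the condition for each fixed $n$ is closed.

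Let $\theta\in K_B$ and $w\in B\setminus\{0\}$. For some $\rho>0$, the set $\{t:\theta+tw\in\bar K\}$ misses the interval $n^{-1/2}(1-\rho,1+\rho)$ infinitely often. Thus $0$ is not a density point of this set. By Lebesgue's density theorem, $K_B$ is thin.

Fix $\theta\in\Theta_0$ outside all of the countably many sets $K_B$. For each $K$ containing $\theta$ and each $v$, there are then $v_n\to v$ with $\theta+n^{-1/2}v_n\in K$ for all large $n$. By (S7),

$$\limsup_n|F_n(\theta+n^{-1/2}v)-F_n(\theta)|\le2\epsilon .$$

Since $F_n(\theta)$ converges, $\theta$ lies in such a set $K$ for every $\epsilon$. Hence, for every $v$, the law of $T_n(\theta+n^{-1/2}v)$ under $\theta+n^{-1/2}v$ has the same limit as the law of $T_n(\theta)$ under $\theta$.

*Step 2: independence.* This step is classical. By Step 1, $\hat\gamma_n$ is regular at $\theta$ and has the efficient limit law. Such an estimator is asymptotically linear in the efficient influence function (van der Vaart (1998, Lemmas 25.23 and 25.25)). That is,

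$$\Omega G_n(\theta)=n^{-1/2}\sum_{i=1}^n\tilde\ell_i+o_P(1),$$

where $\tilde\ell_i$ is the efficient score of the $i$th observation.

The pairs $(G_n(\theta),R_n(\theta))$ are tight. Let $(G,R)$ be any subsequential limit. Fix $h$, and choose $v_k=(h,b_k)$ whose scores converge to $h^\top\tilde\ell$ in $L^2(P_\theta)$. Along a further subsequence, the normalized score sums in the directions $v_k$ converge to variables $S_k$, jointly with $(G,R)$. Each pair $(G,S_k)$ is normal, and $E(S_k-h^\top\Omega G)^2\to0$.

By Le Cam's third lemma, Step 1 and (4.1), every bounded continuous $f$ satisfies

$$E\big[f(R)\exp(S_k-\|v_k\|_\theta^2/2)\big]=Ef(R).$$

Letting $k\to\infty$ gives $E[f(R)\exp(h^\top\Omega G-h^\top\Omega h/2)]=Ef(R)$. This holds for every $h$. By completeness of the normal location family, $E\{f(R)\mid G\}=Ef(R)$. Every subsequential limit is therefore the product of the two marginal limits. ∎

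### S6. A reference pair and the proof of Theorem 6

*A reference pair.* Let $Y=Z\gamma+\int X\beta+\varepsilon$, where $Z$ and $\varepsilon$ are standard normal, $X$ is a Brownian motion, and the three are independent. Then $\Omega=1$. Let $\lambda_j\asymp j^{-2}$ and $e_j$ be the covariance eigenvalues and eigenfunctions of $X$. Put

$$\zeta_{ij}=\lambda_j^{-1/2}\int X_ie_j,\qquad x_0=\sum_j\lambda_j^{1/2}e_j,\qquad J=\lfloor n^{3/4}\rfloor,\qquad r_n=(n/J)^{1/2}.$$

Let $\hat\gamma_n$ be the coefficient of $Z_i$ in the least squares regression of $Y_i$ on $Z_i,\zeta_{i1},\ldots,\zeta_{iJ}$. The omitted part of $\int X\beta$ is independent Gaussian noise with vanishing variance, and $J=o(n)$. Hence $G_n(\theta)=n^{-1/2}\sum_iZ_i\varepsilon_i+o_P(1)$.

Estimate $\psi(\theta)=\int x_0\beta$ by $\hat\psi_n=n^{-1}\sum_iY_i\sum_{j\le J}\zeta_{ij}$. Its bias is $O(J^{-1/2})=o(r_n^{-1})$. The summands $Z_i\varepsilon_i$ and $Y_iJ^{-1/2}\sum_{j\le J}\zeta_{ij}$ are uncorrelated and have bounded fourth moments. Their variances tend to $1$ and $EY^2$. Lyapunov's theorem shows that $(\hat\gamma_n,\hat\psi_n)$ is a reference pair with $\kappa=1/8$.

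*Proof of (a).* Enumerate $C$ as distinct points $x_j$, and use the estimator

$$\hat\psi_n+r_n^{-1}\sum_j2^{-j}\mathbf 1\{\sqrt n|\hat\gamma_{n1}-x_j|\le1\}.$$

The joint limit is $(G,\xi)$ if $\gamma_1\notin C$. If $\gamma_1=x_j$, it is $(G,\ \xi+2^{-j}\mathbf 1\{|G_1|\le1\})$, which is dependent.

For (b) and (c), take periods $\ell_n>0$ and define the sawtooth function

$$S_n(x)=\sqrt n\,(x-\ell_n\lfloor x/\ell_n\rfloor)\in[0,\sqrt n\,\ell_n).$$

Suppose that

$$\sqrt n\,\mathrm{dist}(\gamma_1,\ell_n\mathbb Z)\to\infty. \tag{S8}$$

Then $S_n(\hat\gamma_{n1})-S_n(\gamma_1)=\sqrt n(\hat\gamma_{n1}-\gamma_1)$ with probability tending to one. The same implication holds along subsequences.

*Proof of (b).* For $n\ge2$, let $\ell_n$ be the largest integer power of two not exceeding $(\kappa/4)n^{-1/2}\log n$. Use the estimator and rate

$$\hat\psi_n+n^{-\kappa/2}\exp\{-S_n(\hat\gamma_{n1})\},\qquad r_n(\theta)=n^{\kappa/2}\exp\{S_n(\gamma_1)\}.$$

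Then $1\le r_n(\theta)\le n^{3\kappa/4}=o(r_n)$. Under (S8), the joint limit is therefore $(G,e^{-G_1})$.

Since $\sqrt n\,\ell_n\to\infty$, condition (S8) holds on

$$C=\{x:\ \liminf_{i\to\infty}2^i\,\mathrm{dist}(x,2^{-i}\mathbb Z)>0\}.$$

For each $L\ge2$, this set contains every number whose binary digits are nonconstant on each successive block of length $L$. Those numbers form a set of Hausdorff dimension $\log(2^L-2)/\log2^L$. Hence $C$ has dimension one. It is invariant under dyadic translations, so it is uncountable in every interval.

To see that $\{\theta\in\Theta:\gamma_1\in C\}$ is not covered by countably many Lipschitz hypersurfaces, write $\mathcal H=\mathbb R\times\mathcal H'$, and take a nondegenerate Gaussian measure $\Gamma$ on $\mathcal H'$. For a given hypersurface, choose $w=(w_1,w')$, with $w_1\ne0$ and $w'$ in the Cameron–Martin space, such that lines parallel to $w$ meet it at most once. Its sections at $\gamma_1=x$, translated by $-xw'/w_1$, are pairwise disjoint. By the Cameron–Martin theorem, only countably many of the sections have positive $\Gamma$-measure. In contrast, uncountably many sections of the exceptional set are nonempty and open.

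Finally, in any bounded interval, the set where $\sqrt n\,\mathrm{dist}(x,\ell_n\mathbb Z)\le(\log n)^{1/2}$ has measure $O\{(\log n)^{-1/2}\}$. This is summable along $n=2^{k^3}$. By the Borel–Cantelli lemma, (S8) holds along that subsequence for almost every $\gamma_1$.

*Proof of (c).* Monotonicity gives $\sum_k1/M_{4^k}<\infty$. Choose $w_k\to\infty$ with $w_k\le k$ and $\sum_kw_k/M_{4^k}<\infty$. For $4^k\le n<4^{k+1}$, put $\ell_n=2^{-k-1}M_{4^k}$. Then $0\le S_n\le M_n$.

In any bounded interval, the set where $\mathrm{dist}(x,\ell_{4^k}\mathbb Z)\le w_k2^{-k}$ has measure $O(w_k/M_{4^k}+k2^{-k})$. This is summable in $k$, so (S8) holds along the full sequence for almost every $\gamma_1$. The estimator $\hat\psi_n+r_n^{-1}S_n(\hat\gamma_{n1})$, with $\tau_n(\theta)=S_n(\gamma_1)$, then has the joint limit $(G,\xi+G_1)$.

*Proof of (d).* Let $W$ be a standard normal variable independent of the data. Use the estimators $\hat\gamma_n+n^{-1/2}Ww$ and $\hat\psi_n+r_n^{-1/2}W$, the latter with rate $r_n^{1/2}$. The joint limit is $(G+Ww,\,W)$. Its mutual information is $\frac12\log\det\{\Omega(\Omega^{-1}+ww^\top)\}$, which is the right side of (1.1). ∎

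## References

Aronszajn, N. (1976). Differentiability of Lipschitzian mappings between Banach spaces. *Studia Mathematica* **57**, 147–190.

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *The Annals of Mathematical Statistics* **35**, 1545–1552.

Basu, D. (1955). On statistics independent of a complete sufficient statistic. *Sankhyā* **15**, 377–380.

Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression. *Electronic Journal of Statistics* **11**, 3272–3331.

Cheng, G. and Shang, Z. (2015). Joint asymptotics for semi-nonparametric regression models with partially linear structure. *The Annals of Statistics* **43**, 1351–1390.

Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities. *IEEE Transactions on Information Theory* **37**, 1501–1518.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **14**, 323–330.

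Hao, M., Liu, K.-Y., Xu, W. and Zhao, X. (2021). Semiparametric inference for the functional Cox model. *Journal of the American Statistical Association* **116**, 1319–1329.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* **1**, 277–330.

Li, T. and Zhu, Z. (2020). Inference for generalized partial functional linear regression. *Statistica Sinica* **30**, 1379–1397.

Liese, F. and Vajda, I. (1987). *Convex Statistical Distances.* Teubner.

Radchenko, P. (2008). Mixed-rates asymptotics. *The Annals of Statistics* **36**, 287–309.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2**, 101–112.

van der Vaart, A. W. (1991). On differentiable functionals. *The Annals of Statistics* **19**, 178–204.

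van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Vovk, V. (2009). Superefficiency from the vantage point of computability. *Statistical Science* **24**, 73–86.

Zajíček, L. (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Mathematical Journal* **29**, 340–348.

Zhao, T., Cheng, G. and Liu, H. (2016). A partially linear framework for massive heterogeneous data. *The Annals of Statistics* **44**, 1400–1437.
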